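# A Square-Root Law for Learning Attention Paths by Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian theory of deep multi-head attention predicts that a finite-width network learns to combine its $D=H^L$ attention paths, where $H$ is the number of heads and $L$ the depth. We determine how much data training needs in order to do this. We study noisy gradient descent with weight decay from random initialization, in a network with fixed attention and linear value layers. The paths carry independent Gaussian features, the width $N$ and sample size $P$ diverge at a fixed ratio $\alpha=P/N$, and the depth diverges afterwards, with $1\ll\alpha\ll D$. The answer is the square root of the number of paths. Below an explicit threshold $\alpha_*\asymp\sqrt{D/L}$, training with a slow warm-up learns nothing about any linear target for a time exponential in $N$. Just above $\alpha_*$, a target carried by one path is learned in a time independent of $N$, so the threshold is sharp. If the temperature is below the label-noise variance, every target of bounded rank is learned once $\alpha\ge\sqrt D\,e^{O(\sqrt L)}$, while the Bayesian solution needs only $\alpha\ge e^{O(\sqrt L)}$. Kernel methods need $\alpha$ of order $D$. Training thus gains a square root over kernels, and stays exponentially far in the depth from the Bayesian prediction.

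## 1 Introduction

A network with $L$ layers of $H$ heads contains $H^L$ attention paths, one for each choice of a head per layer. Tiberi, Mignacco, Irie and Sompolinsky [1] proposed that the interplay of these paths is a source of generalization in transformers. In their Bayesian theory the predictor is a kernel regression. Its kernel combines the paths through a matrix $U$, the *order parameter*, which is the global minimizer of an action $S$.

Networks are obtained by training, however, and training need not find that minimizer. The experiments of [1] show a qualitative resemblance between the Bayesian order parameter and that of a trained network. The effect of the learning algorithm is left there as an open problem. Rigorous results on related Bayesian models concern equilibrium [4, 5]. Dynamical theories of deep linear networks [10, 11] do not give a sample threshold as a function of the number of paths. Part I of the appendix discusses these works.

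We solve the problem for noisy gradient descent, the dynamics whose equilibrium is the posterior of [1]. We assume independent Gaussian path features and take the depth to infinity after the width. Our contributions are the following.

- We find an explicit $\alpha_*\asymp\sqrt{D/L}$ below which training with a slow warm-up fails on every linear target, for exponentially long times.
- We prove that a single-path target is learned just above $\alpha_*$. This identifies the threshold together with its constant.
- We prove that, at low temperature, every target of bounded rank is learned at $\alpha=D^{1/2+o(1)}$, however it is spread over the paths.
- We show that the global minimizer of $S$ learns those same targets at $\alpha=D^{o(1)}$. In between, it does not describe the trained network.

## 2 Model

We use the network of [1], with input dimension equal to the width $N$. Its query and key weights are fixed, and its attention matrices are functions of the input sequence $x$. The trained weights $\Theta$ are the readout, the value matrices and the input projection $V\in\mathbb R^{N\times N}$.

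**Attention paths formulation.** We count layers from the readout. Let $G_0\in\mathbb R^{1\times N}$ be the readout, and let $G_l\in\mathbb R^{HN\times N}$ stack the $H$ value matrices of layer $l$. Set
$$E_0=\frac{G_0}{\sqrt N},\qquad E_l=\frac{(E_{l-1}\otimes 1_H)G_l}{\sqrt N},\qquad U_l=E_lE_l^\top\in\mathbb R^{H^l\times H^l}.$$
The output is
$$f(x)=\langle W,\xi(x)\rangle,\qquad W=\frac{E_LV}{\sqrt{DN}}\in\mathbb R^{D\times N}.\tag{1}$$
Row $\pi$ of $\xi(x)$ is the input transported along path $\pi$ by the attention matrices. The order parameter is $U=U_L$.

**Training.** Given $P$ examples, let $\mathcal L=\frac12\sum_\mu(f(x^\mu)-y^\mu)^2$. The weights start as independent standard Gaussians and follow
$$d\Theta_t=-\big(\Theta_t+\beta(t)\nabla\mathcal L(\Theta_t)\big)dt+\sqrt2\,d\mathbf B_t,\qquad \beta(t)=\frac{\min(t/t_w,1)}{\mathcal T}.\tag{2}$$
This is gradient descent with weight decay, noise, and a linear warm-up of length $t_w$. After the warm-up, its invariant law is the posterior of [1] at temperature $\mathcal T$.

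**Task.** The entries of $\xi(x)$ are independent standard Gaussians. This holds for hard attention whenever the tokens are independent Gaussian vectors and a routing independent of these vectors sends different paths to different tokens. For example, label $H^L$ tokens by words, and let head $h$ of layer $l$ rewrite the $l$-th letter of a position to $h$. The labels are
$$y=\langle\psi,\xi(x)\rangle+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,1),\qquad |\psi|^2=s,\qquad s+\sigma^2=1.$$
The target $\psi$ is a $D\times N$ matrix, and the excess test error of $W$ is $|W-\psi|^2$. A target of rank $r$ reads $r$ feature directions, with arbitrary coefficients on the paths.

## 3 Theory

### 3.1 Statement of theoretical results

**Definitions.** The *overlap* at time $t$ is $m_t=\langle W_t,\psi\rangle/s$. Overlap $m$ forces an error of at least $s(1-m)^2$.

As with the Bayesian mean predictor, we remove thermal fluctuations by averaging. Let $\overline W$ be the average of $M$ independent runs on the same data, each stopped at an independent uniform time in $[t_w,t_w+\tau]$. Training *attains error $e_0$* if for every $\delta>0$ there is an $M$ such that, for all large $\tau$,
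$$\liminf_{N\to\infty}\ \mathbb P\big(|\overline W-\psi|^2\le e_0+\delta\big)\ge1-\delta .$$
The threshold is
$$\boxed{\ \alpha_*=\sqrt{\frac{H^L}{e\,L\,s\,(1-\mathcal T)}}\ }\tag{3}$$

**Assumptions.** Fix $H\ge2$, $s\in(0,1]$, $\mathcal T\in(0,1)$, $r\ge1$ and $\varepsilon\in(0,1)$. First $N\to\infty$, with $L$, $\alpha=P/N$ and $\rho=\psi\psi^\top$ fixed. Then $L\to\infty$, with $\alpha\to\infty$ and $\alpha/D\to0$. The times $t_w$ and $\tau$ may depend on $L$, $\alpha$ and $\rho$, but not on $N$.

**Result 1 (no learning below the threshold).** Let $\alpha\le(1-\varepsilon)\alpha_*$ and let $L$ be large. For every target and every sufficiently long warm-up there is $c>0$ such that, for all times $t_N\le e^{cN}$,
$$\lim_{N\to\infty}\mathbb P\Big(|m_{t_N}|\le\frac{4\alpha}{\mathcal TD}\Big)=1 .$$

**Result 2 (the square-root law).** There is a constant $C$ such that, if $\operatorname{rank}\psi\le r$ and $\alpha\ge e^{C\sqrt L}\sqrt D$, training with any warm-up attains error $(\mathcal T-\sigma^2)_++o(1)$. In particular, the error vanishes when $\mathcal T\le\sigma^2$.

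**Result 3 (the threshold is sharp).** If $\psi$ is supported on one path and $\alpha\ge(1+\varepsilon)\alpha_*$, training with any warm-up attains error $o(1)$.

**Result 4 (Bayesian and kernel predictors).**

(i) There is a constant $C$ such that, if $\operatorname{rank}\psi\le r$, $\mathcal T<\sigma^2$ and $\alpha\ge e^{C\sqrt L}$, the mean predictor at every global minimizer of $S$ has error $o(1)$.

(ii) Every kernel method with a label-independent kernel has expected error at least $s(1-\alpha/D)$ on some single-path target.

**Derivation.** The proofs are in Part II of the appendix. We first reduce the dynamics to the geometry of $S$: training spends most of its time near critical points, and a slow warm-up follows a branch of local minima. The main work is to control these critical points, which are chains of noncommuting matrices of size up to $H^L$. We use a maximum principle for their eigenvalues, and a convexity argument that bounds the force exerted by the target.

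### 3.2 Results interpretation and implications for generalization

For targets of bounded rank and $\mathcal T<\sigma^2$, the three predictors compare as follows. The kernel entry is a worst case over single-path targets.

| Predictor | Samples per unit width |
|---|---|
| Fixed kernel, including the infinite-width limit | at least of order $D$ |
| Noisy gradient descent with slow warm-up | $D^{1/2+o(1)}$ |
| Global minimizer of the action | $D^{o(1)}$ |

Formula (3) has a simple origin, which the proofs make exact. Before anything is learned, the network fits the labels as noise, and this fixes the average eigenvalue of $U$ near $1-\mathcal T$. The target exerts a force $j$ on its path, and each layer responds by amplifying that path by $1+j$. The force is in turn proportional to the amplified weight, so
$$j\simeq\frac{\alpha^2s(1-\mathcal T)}{D}\,(1+j)^L .$$
The maximum of $j(1+j)^{-L}$ is asymptotic to $1/(eL)$. Below $\alpha_*$ the feedback settles at a weak amplification. Above $\alpha_*$ it runs away until the path is learned.

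A better minimum of $S$ exists long before $\alpha_*$, but a free-energy barrier separates it from the initialization. The obstruction is specific to training. The matrix $P^{-1}\sum_\mu y^\mu\xi(x^\mu)$ equals $\psi$ plus noise of operator norm $O(\alpha^{-1/2})$, so truncating it to rank $r$ already gives error $O(r/\alpha)$.

## 4 Conclusion and Discussion

**Conclusion.** In this model the interplay of attention paths is within reach of gradient-based training, and it halves the exponent of the sample complexity. The much larger gain at equilibrium is not realized by slowly warmed-up training in subexponential time.

**Interpretability.** Below $\alpha_*$, the local minimum followed by training has an order parameter with condition number at most $e$. The global minimizer may already single out the target's path at the same sample size. A Bayesian order parameter therefore need not describe a network trained on the same data.

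**Limitations and Outlook.** We assume fixed attention, linear value layers, isotropic Gaussian path features and a width much larger than $D$. The dynamics is continuous in time and has positive temperature. Result 1 needs a slow warm-up and does not cover an abrupt start. The exact threshold is proved for single-path targets only. For other targets of bounded rank, a factor $e^{O(\sqrt L)}$ separates Results 1 and 2. Correlated paths and noiseless gradient descent remain open.

---

# Part I. Further discussion on related theory works

The action comes from kernel renormalization [1–3], and its Wishart representation is of the kind established in [5]. The closest precedent for a square root is due to Naveh and Ringel [6]. For a shallow linear convolutional network, their saddle-point approximation gives an equilibrium sample size of order $\sqrt{\text{channels}\times\text{input dimension}}$. Our threshold has the same form, $P_*\asymp\sqrt{N\cdot DN/L}$. In a deep network, however, it marks the end of a metastable state and lies exponentially above the equilibrium requirement.

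First-order Bayesian transitions are studied in [7, 8]. Equilibrium sample complexities are estimated from prior large deviations in [9].

Several tools are borrowed. The use of small Fisher information for a chain that has not mixed follows [12, 13]. Trapping by a free-energy barrier is used for tensor PCA in [14]. Geodesic convexity of covariance costs is classical [15], the balance laws in Appendix F are a noisy version of [16], and Result 4(ii) is a standard dimension argument [17].

# Part II. Theory

## A Definitions

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{tr}$ for the normalized trace. The partial traces $\operatorname{Tr}_H$ and $\operatorname{Tr}_{>l}$ act on the last head index and on the indices after $l$. Matrices are extended by identities on later indices when needed. Put $\eta=\alpha/D$ and $\vartheta=1/\beta\ge\mathcal T$.

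Let $p_0$ be the standard Gaussian law of $\Theta$, and let $p_\beta=e^{-\beta\mathcal L}p_0$, left unnormalized. We call $G_0,\dots,G_L$ the *upper weights*. Let $\Xi$ be the $P\times DN$ matrix of features and $Y$ the label vector. Integrating $e^{-\beta\mathcal L}$ over $V$ gives $e^{-P\mathcal E_N/2}$, where
$$P\mathcal E_N=\log\det(1+\beta K)+\beta Y^\top(1+\beta K)^{-1}Y,\qquad K=\frac{\Xi(U\otimes1)\Xi^\top}{DN}.$$
Given the upper weights, $W$ is Gaussian under $p_\beta$. Its mean $\hat W(U)$ is the mean predictor of [1].

**Limits from random matrix theory.** Put $A=\eta U$ and $\Gamma=(z+A)^{-1}$, where $z>0$ solves
$$z=\vartheta+\frac z\alpha\operatorname{Tr}A\Gamma .$$
Define $\gamma=\alpha^{-1}\operatorname{Tr}(A\Gamma)^2<1$ and $b=z^2\operatorname{Tr}\rho\Gamma^2$. The standard limits for Gaussian designs [18–20] give, in probability,
$$\mathcal E_N\to\mathcal E=\log\frac z\vartheta+\frac{\vartheta+\sigma^2}z-1+\frac1\alpha\operatorname{Tr}\log\Big(1+\frac Az\Big)+\operatorname{Tr}\rho\Gamma,\tag{4}$$
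$$|\hat W-\psi|^2\to\mathrm{err}=\frac{b+\sigma^2\gamma}{1-\gamma},\qquad\langle\hat W,\psi\rangle\to\operatorname{Tr}\rho A\Gamma .\tag{5}$$
They also give the limit $z-\vartheta$ for the total conditional variance of $W$.

With probability tending to one, $\|\Xi\|^2+|Y|^2\le CN$. On this event all derivatives of these quantities in $(U,\beta)$ are locally bounded, uniformly in $N$. The limits therefore hold locally uniformly, together with their derivatives. In Appendix B we fix a sequence of data sets with these properties.

**The action.** For a chain $\mathbf U=(U_0,\dots,U_L)$ of positive definite matrices, put $X_0=1$, $X_l=U_{l-1}\otimes1_H$, and
$$I(\mathbf U)=\sum_{l=0}^L\big[\operatorname{Tr}X_l^{-1}U_l-\log\det X_l^{-1}U_l-H^l\big],\qquad S_\beta=I+\alpha\mathcal E .$$
Up to an additive constant, $S=S_{1/\mathcal T}$ is the action of [1] for our data. The sublevel sets of $I$ are compact. Under $p_0$, the matrix $NU_l$ is conditionally Wishart with scale $X_l$ and $N$ degrees of freedom. The Wishart density gives, for compact $\mathcal K$,
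$$p_\beta(\mathbf U\in\mathcal K)\le e^{-\frac N2(\min_{\mathcal K}S_\beta-o(1))},\qquad \limsup_{N}\mathbb E_{p_0}e^{NI/4}<\infty.\tag{6}$$

For an $H^l\times H^l$ matrix $\zeta$, consider the deformation $\delta U_k=\zeta U_k+U_k\zeta^\top$ for all $k\ge l$. It changes $S_\beta$ by $2\operatorname{Tr}\zeta\mathsf R_l$, where
$$\mathsf R_l=U_lX_l^{-1}-1+\alpha\operatorname{Tr}_{>l}(U\nabla\mathcal E).\tag{7}$$
These deformations span the tangent space. Hence $|\nabla S_\beta|^2$ and $\sum_l|\mathsf R_l|^2$ are comparable on compact sets.

## B From training to critical points

In this appendix constants may depend on everything except $N$. For a probability measure $\nu$, write $\mathrm{FI}=\int|\nabla\log(d\nu/dp_\beta)|^2d\nu$.

**Lemma 1.** Let $\mathcal K$ be compact, and let $\nu$ have moments of all orders.

(a) One can couple $V$ to a draw $V'$ from $p_\beta(\,\cdot\mid\text{upper weights})$ so that $\mathbb E|V-V'|^2\le\mathrm{FI}$.

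(b) $\mathbb E_\nu[1_{\mathcal K}|\nabla S_\beta|^2]\le C(\sqrt{\mathrm{FI}/N}+\mathrm{FI}/N)+o(1)$.

(c) If $\mathbf U\in\mathcal K$ almost surely, then $\mathbb E_\nu\mathcal L\le\frac N2\mathbb E_\nu\partial_\beta S_\beta+C(\sqrt{N\,\mathrm{FI}}+\mathrm{FI})+o(N)$.

*Proof.* The conditional law of $V$ is Gaussian with precision at least $1$. The logarithmic Sobolev and Talagrand inequalities [21] give (a).

On $\mathcal K$, the conditional mean of $|E_LV'|^2$ is $O(N)$. The loss is quadratic in $E_LV$ with bounded Hessian. Replacing $V$ by $V'$ therefore changes its expectation by $O(\sqrt{N\,\mathrm{FI}}+\mathrm{FI})$. After the replacement, its conditional mean is $\frac P2\partial_\beta\mathcal E_N$. This proves (c).

For (b), let $\Phi$ be the vector field that moves only $G_l$, by
$$\delta G_l=(E_{l-1}\otimes1)^\top X_l^{-1}\zeta\,(E_{l-1}\otimes1)\,G_l .$$
For $l=0$ this means $\delta G_0=\zeta G_0$. The field gives $\delta E_l=\zeta E_l$, so it induces the deformation preceding (7). For constant $\zeta$,
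$$\operatorname{div}\Phi=N\operatorname{Tr}\zeta,\qquad\Phi\cdot\Theta=N\operatorname{Tr}\zeta U_lX_l^{-1},\qquad|\Phi|^2=N\operatorname{Tr}\zeta^\top X_l^{-1}\zeta U_l .$$
Take $\zeta=\chi(\mathbf U)\mathsf R_l^\top$, where $\chi\ge1_{\mathcal K}$ is smooth and compactly supported. The dependence on $\mathbf U$ adds $O(1)$ to the divergence. Integration by parts gives
$$\big|\mathbb E_\nu[\operatorname{div}\Phi-\Phi\cdot\Theta-\beta\,\Phi\cdot\nabla\mathcal L]\big|\le C\sqrt{N\,\mathrm{FI}} .$$
The term $\Phi\cdot\nabla\mathcal L$ is also quadratic in $E_LV$, so we may replace $V$ by $V'$ as before. The conditional mean of $\beta\,\Phi\cdot\nabla\mathcal L$ is then $\frac P2\Phi\cdot\nabla\mathcal E_N$. The expectation becomes $-N\,\mathbb E_\nu[\chi|\mathsf R_l|^2]+o(N)$, which proves (b). ∎

**Proposition 2 (relaxation).** If every critical point of $S$ has $\mathrm{err}\le e_0$ and $z\le4$, training attains error $e_0$. If the off-diagonal entries of $\mathbf U_t$ tend to zero in probability for each fixed $t$, it suffices to check the diagonal critical points.

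*Proof.* Homogeneity gives $\Theta\cdot\nabla\mathcal L\ge-(L+2)|Y|^2/4$. So (2) does not explode, and its law $\nu_t$ has all moments. The free energy $\mathcal F=\mathrm{KL}(\nu_t|p_0)+\beta\,\mathbb E\mathcal L$ obeys the entropy dissipation identity
$$\mathcal F'=-\mathrm{FI}+\beta'\,\mathbb E\mathcal L .$$
Hence $\mathcal F/\beta$ is nonincreasing, and it is at most $\mathbb E_{p_0}\mathcal L=O(N)$. Since $\mathcal F\ge0$, we get $\int_{t_w}^\infty\mathrm{FI}\,dt\le CN$.

By (6) and the entropy inequality, $\mathbb EI(\mathbf U_t)\le C$, so $\mathbf U_t$ is tight. At a uniform time in $[t_w,t_w+\tau]$ the mean of $\mathrm{FI}$ is at most $CN/\tau$. Let $N\to\infty$ and then $\tau\to\infty$. By Lemma 1, with probability tending to one, $\mathbf U_t$ approaches the critical set and $W_t$ approaches its Gaussian replacement $W'$. Under the additional hypothesis, compactness lets us take the nearby critical point diagonal.

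Given the upper weights of $M$ runs, the fluctuations $W'-\hat W$ are independent and centered. Their average has second moment at most $5/M$. Convexity of the squared norm and (5) finish the proof. ∎

**Proposition 3 (trapping).** Let $\mathbf U^*(\beta)$, $0\le\beta\le1/\mathcal T$, be a smooth curve of nondegenerate local minima of $S_\beta$ that starts at the identity chain. For every $\delta>0$ and all large $t_w$ there is $c>0$ with the following property. At any time $t_N\le e^{cN}$, with probability tending to one, $\langle W_{t_N},\psi\rangle$ is within $\delta$ of the value of $\operatorname{Tr}\rho A\Gamma$ at $\mathbf U^*(\beta(t_N))$.

*Proof.* Write $S^*(\beta)=S_\beta(\mathbf U^*(\beta))$, so that $S^*(0)=0$. Choose $\varrho>0$ small enough that $\mathbf U^*$ is the only critical point, and the minimum, within distance $4\varrho$. Require also that $\operatorname{Tr}\rho A\Gamma$ varies by less than $\delta/2$ on this ball. At distances between $\varrho$ and $4\varrho$ we then have $S_\beta\ge S^*+\delta_1$ for some $\delta_1>0$.

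Choose a piecewise constant curve within $\varrho$ of $\mathbf U^*(\beta(t))$. Kill the process when $\mathbf U_t$ reaches distance $3\varrho$ from this curve. Also kill it on leaving a large ball in weight space, whose radius is sent to infinity at the end.

Let $f_t$ be the density of the surviving process with respect to $p_{\beta(t)}$. Put $Z=\int f_t^2dp_\beta$ and $\nu=f_t^2p_\beta/Z$. Then $Z(0)\le1$, and $Z$ can only decrease when the curve jumps. Between jumps, the energy identity for the Dirichlet problem gives
$$(\log Z)'=-\tfrac12\mathrm{FI}(\nu)+\beta'\,\mathbb E_\nu\mathcal L .$$
For each $\delta_2>0$, compactness gives $\partial_\beta S_\beta\le(S^*)'+\delta_2+C|\nabla S_\beta|^2$ on the ball. Lemma 1 then yields, for large $N$,
$$\mathbb E_\nu\mathcal L\le\tfrac N2\big((S^*)'+2\delta_2\big)+C'\,\mathrm{FI}(\nu).$$
If the warm-up is so long that $\beta'\le1/(2C')$, it follows that
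$$Z\le\exp\big[\tfrac N2\big(S^*(\beta)+2\delta_2/\mathcal T\big)\big].\tag{8}$$

Let $h(t,\mathbf U)$ be a smooth cutoff that equals $0$ within distance $\varrho$ of $\mathbf U^*(\beta(t))$ and $1$ beyond $2\varrho$. Let $\mathcal A$ be the generator of (2). The function $(\partial_t+\mathcal A)h$ is supported on the shell between these distances, and is polynomially bounded in $N$ and $|\Theta|$.

Apply Itô's formula and Cauchy–Schwarz, and use (6) and (8). Discard the region $|\Theta|>N^2$, whose Gaussian mass is $e^{-\Omega(N^4)}$. The probability of reaching distance $2\varrho$ before time $t$ is at most
$$o(1)+t\exp\big[-\tfrac N4\big(\delta_1-2\delta_2/\mathcal T-o(1)\big)\big].$$
For small $\delta_2$ this tends to zero up to $t=e^{cN}$.

Finally, under $p_\beta$ the variable $\langle W,\psi\rangle$ is conditionally Gaussian with variance $O(1/N)$. A deviation of $\delta/3$ from its mean has conditional probability at most $e^{-c'N}$, with $c'$ independent of $\delta_2$. Cauchy–Schwarz with (6) and (8) transfers this bound to the surviving process, again for small $\delta_2$. ∎

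## C Structure of the critical points

From now on $L$ is large, and constants depend only on $H,s,\mathcal T,r,\varepsilon$. The symbol $\kappa$ denotes a bound of the form $e^{C\sqrt L}$, which may change from line to line.

The terms $\log z+\vartheta/z+\alpha^{-1}\operatorname{Tr}\log(1+A/z)$ in (4) are stationary in $z$, and $\nabla_Az=z^2\Gamma^2/(\alpha(1-\gamma))$. Therefore
$$F:=-\alpha\nabla_U\mathcal E=F^++F^-,\qquad F^+=\alpha\eta\,\Gamma\rho\Gamma,\qquad F^-=\eta\,\Gamma^2(\mu-A),$$
where $\mu=(\sigma^2+b)/(1-\gamma)-z$. In an eigenbasis of $U$, with eigenvalues $u_k$ and $a_k=\eta u_k$, define
$$j_k=u_kF^+_{kk}\ge0,\qquad j=\sum_kj_k,\qquad d_k=u_kF^-_{kk}=\frac{a_k(\mu-a_k)}{(z+a_k)^2}\ge-1 .$$
Put $J_l=U_lX_l^{-1}-1$. By (7), a chain is critical exactly when
$$J_L=UF,\qquad J_{l-1}=\operatorname{Tr}_HJ_l .\tag{9}$$
In particular, $j+\sum_kd_k=J_0>-1$.

**Lemma 4 (maximum principle).** Let $u_k^l$ and $x_i^l$ be the eigenvalues of $U_l$ and $X_l$, and let $w^l_{ik}$ be the squared overlaps of their eigenvectors. At a critical point, for every function $g$,
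$$\sum_k(j_k+d_k)\big(g(u_k)-g(1)\big)=\sum_{l,i,k}w^l_{ik}\Big(\frac{u^l_k}{x^l_i}-1\Big)\big(g(u^l_k)-g(x^l_i)\big).\tag{10}$$
Both sides are nonnegative if $g$ is nondecreasing.

*Proof.* The $l$-th term on the right is $\operatorname{Tr}J_l(g(U_l)-g(X_l))$. By (9), $\operatorname{Tr}J_lg(X_l)=\operatorname{Tr}J_{l-1}g(U_{l-1})$, so the sum telescopes. ∎

**Lemma 5.** Put $q'=z(1-\gamma)-\vartheta$. Every critical point satisfies the following.

(a) $\mu\le\eta$, $F^-\preceq0$ and $\sum_k|d_k|\le1+j$. As a function of $a_k$, the quantity $d_k$ is decreasing on an interval containing the spectrum of $A$.

(b) $z\le2(1+\vartheta)$ and $\gamma\le(1+j)/\alpha+\eta/\mathcal T$.

(c) $U_l^{-1}\preceq1+(L+1)n$ for all $l$, where $n=\operatorname{Tr}(-F^-)\le\min\{\alpha/\mathcal T,\,(1+j)/q'\}$. In particular, $U_l\succeq D^{-2}$.

*Proof.* The equation for $z$ gives $\operatorname{Tr}A\Gamma^2=\alpha q'/z^2$, so $0<q'\le z$. Substituting,
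$$\sum_kd_k=\alpha\Big(\frac{\mu q'}{z^2}-\gamma\Big),\qquad\frac{J_0}\alpha=\operatorname{Tr}\rho\Gamma+\frac{\sigma^2}z-1-\frac{\mu\vartheta}{z^2}.\tag{11}$$
Since $J_0>-1$, we obtain $1-1/\alpha\le1/z-\mu\vartheta/z^2$. As $\mu>-z$, this gives the bound on $z$.

Suppose $\mu>0$, and put $y=\min(\mu/\eta,1)$. Apply (10) with $g=-1_{\{u<y\}}$ to get $\sum_{u_k<y}(j_k+d_k)\le0$. Every term of this sum is positive, so it is empty and $U\succeq y$.

If $\mu>\eta$, then $U\succeq1$, and so $z\ge\vartheta+z/(z+\eta)\ge1+\mathcal T/2$. This contradicts $1-1/\alpha\le1/z$. Hence $\mu\le\eta$ and $a_k\ge\mu_+$ for all $k$. It follows that $d_k\le0$ and $\sum|d_k|=j-J_0\le1+j$. The derivative of $d_k$ in $a_k$ has the sign of $\mu z-a_k(2z+\mu)$, which is negative for $a_k>\mu_+$. The bound on $\gamma$ follows from (11).

For (c), put $F_l=X_l^{-1}-U_l^{-1}$. Equation (9) gives $F_L=F$ and
$$F_{l-1}=\operatorname{Tr}_H(F_l+F_lU_lF_l)\succeq\operatorname{Tr}_HF_l .$$
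Thus $F_l\succeq-n$, and $U_l^{-1}\preceq X_l^{-1}+n$ for every $l$. The bound $n\le\alpha/\mathcal T$ follows from $-F^-\preceq\eta\Gamma$.

For the other bound, put $\omega_k=(z+a_k)^{-2}$. Cauchy–Schwarz gives
$$\sum\omega_k(a_k-\mu)\cdot\sum\omega_ka_k\le\sum\omega_k\cdot\sum\omega_ka_k(a_k-\mu).$$
That is, $(n/\eta)(\alpha q'/z^2)\le(D/z^2)(1+j)$. ∎

**Geodesics.** For any chain, define recursively
$$M_l=(R_{l-1}\otimes1)^{-1}U_l(R_{l-1}\otimes1)^{-\top},\qquad R_l=(R_{l-1}\otimes1)M_l^{1/2},$$
starting from $M_0=U_0$ and $R_0=U_0^{1/2}$. Then $U_l=R_lR_l^\top$. Along the geodesic $U_l(t)=R_le^{t\Lambda_l}R_l^\top$, with $\Lambda_l$ symmetric, the log-determinants are linear in $t$. Differentiating the traces twice gives
$$I''(0)=\sum_l|\Delta_l|^2,\qquad\Delta_l=M_l^{1/2}\Lambda_l-(\Lambda_{l-1}\otimes1)M_l^{1/2},\tag{12}$$
with $\Lambda_{-1}=0$. So $I$ is geodesically convex. At a critical point, $J_l$ is conjugate to $M_l-1$ by both $R_l$ and $R_{l-1}\otimes1$. Writing $R=R_L$, equation (9) becomes
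$$M_l=1+\operatorname{Tr}_{>l}(R^\top FR).\tag{13}$$

## D Derivation of Result 1

Let $\alpha\le(1-\varepsilon)\alpha_*$, so that $\alpha\eta=O(1/L)$. Call a critical point *lazy* if
$$j\le1/L\qquad\text{and}\qquad\prod_{l=1}^L\operatorname{cond}(M_l)\le e .\tag{14}$$
We show, uniformly in $\beta\le1/\mathcal T$, that a lazy critical point satisfies (14) strictly and has a positive definite Hessian.

**Step 1: the force.** Put $q=\operatorname{tr}U$, $z_0=\vartheta+q$ and $\Pi=\prod_{l=0}^L\|M_l\|$. By (13) and Lemma 5(a), $\|M_l\|\le1+j$. Together with (14), this gives
$$\|U\|\le\Pi\le\min(3,eq),\qquad\operatorname{cond}(U_l)\le e .$$
It follows that $z=z_0+O(\eta)$ and $\mu=1-z_0+O(\eta)$. Since $\mu\le\eta$, we have $z_0\ge1-O(\eta)$. Since $\sum|d_k|\le2$, we have $\alpha q\mu_-/z^2\le3$, where $\mu_-=\max(-\mu,0)$.

Fix $\delta>0$. If $z_0\ge1+\delta$, the last bound gives $q/z_0^2=o(1)$. Otherwise $q\le1+\delta-\mathcal T$. Hence
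$$q/z_0^2\le1-\mathcal T+o(1).\tag{15}$$
Therefore
$$j\le\frac{\alpha\eta s\|U\|}{z^2}\le\frac{(1-\varepsilon)^2+o(1)}L,\qquad|d_k|\le C\Big(\eta^2+\frac\eta\alpha\Big)\le\frac CD .$$

**Step 2: the condition numbers.** By (13) and Step 1, $1-CH^{-l}\preceq M_l\preceq1+j$. This controls the layers with $l>L^{1/4}$.

For the other layers, write $\lambda=u_k^l/x_i^l$. Its mean under the weights $w^l_{ik}/H^l$ is $c_l=1+J_0/H^l$. Use (10) with $g=\log$ and subtract $J_0\operatorname{tr}\log U$ from both sides:
$$\sum_{l,i,k}w^l_{ik}(\lambda-c_l)\log\frac\lambda{c_l}=\sum_k(j_k+d_k)(\log u_k-\operatorname{tr}\log U)\le j .$$
For the last inequality, the terms with $d_k$ have a nonpositive sum by Chebyshev's inequality, and $\operatorname{cond}(U)\le e$ bounds the others.

For $l\ge1$ we have $c_l\in[\frac12,2]$ and $\lambda/c_l\in[e^{-2},e^2]$. Hence
$$|U_lX_l^{-1}-c_l|^2=\sum_{i,k}w^l_{ik}(\lambda-c_l)^2\le C/L .$$
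The matrix $M_l$ is similar to $U_lX_l^{-1}$, so $\operatorname{cond}(M_l)\le1+CL^{-1/2}$. Combining the two ranges of $l$, the product in (14) is at most $e^{jL+o(1)}<e$.

**Step 3: the Hessian.** Take a geodesic as in (12), and put $Q=\sum|\Delta_l|^2$. This is positive unless every $\Lambda_l$ vanishes. Telescoping gives
$$R\Lambda_L=\sum_lR_{l-1}\,\Delta_l\,M_{l+1}^{1/2}\cdots M_L^{1/2},$$
with $R_{-1}=1$. We have $\|M_l\|\ge c_l\ge1-H^{-l}$ for $l\ge1$, and $\Pi/\|M_0\|\le3$. With $\dot U=R\Lambda_LR^\top$ and $\ddot U=R\Lambda_L^2R^\top\succeq0$, Cauchy–Schwarz gives
$$\|\ddot U\|\le(eqL+C)Q,\qquad\operatorname{tr}\ddot U\le CQ,\qquad\|\dot U\|^2\le3\|\ddot U\|,\qquad(\operatorname{tr}\dot U)^2\le\operatorname{tr}\dot U^2\cdot1,\ \ \operatorname{tr}\dot U^2\le3\operatorname{tr}\ddot U .$$
It also gives $(\operatorname{tr}\dot U)^2\le q\operatorname{tr}\ddot U$.

Expand (4) in $\eta$, with $v(q)=\log(z_0/\vartheta)+1/z_0$:
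$$\mathcal E=v(q)-\eta\frac{\operatorname{Tr}\rho U}{z_0^2}+\eta\Big(\frac1{z_0^3}-\frac1{2z_0^2}\Big)\operatorname{tr}U^2+\eta^2\mathcal R .$$
The first two derivatives of $\mathcal R$ in $U$ are bounded in operator norm, uniformly in $D$ and $\vartheta\ge\mathcal T$. Indeed, (4) involves only resolvents at $z\ge\mathcal T$ and the bounded functionals $\operatorname{tr}$ and $\operatorname{Tr}(\rho\,\cdot)$, and the implicit equation for $z$ has derivative $1-\gamma\ge\frac12$.

Next,
$$v'=\frac{z_0-1}{z_0^2},\qquad v'+qv''=\frac{z_0(z_0-1)+q(2-z_0)}{z_0^3}.$$
Both are at least $-C\eta$, because $z_0\ge1-O(\eta)$ and $q\le z_0$. So the second derivative of $\alpha v(q)$ along the geodesic is at least $-C\alpha\eta\operatorname{tr}\ddot U=-o(Q)$.

Apart from $-\alpha\eta\operatorname{Tr}(\rho\ddot U)/z_0^2$, all remaining contributions are bounded by $C(\alpha\eta\sqrt L+\alpha\eta^2L)Q=o(Q)$. Using (15),
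$$S_\beta''(0)\ge\Big(1-\frac{\alpha\eta s\,eqL}{z_0^2}-o(1)\Big)Q\ge\big(1-(1-\varepsilon)^2-o(1)\big)Q>0 .$$

**Step 4: continuation.** At $\beta=0$ the identity chain is a lazy nondegenerate minimum. Lazy critical points lie in the compact set $D^{-2}\preceq U_l\preceq C$. By Steps 1–3 and the implicit function theorem, the branch through the identity extends to $\beta=1/\mathcal T$ and remains lazy. On it, $\operatorname{Tr}\rho A\Gamma\le3s\eta/\mathcal T$. Proposition 3 with $\delta=s\eta/\mathcal T$ proves Result 1. ∎

## E Derivation of Result 2

From here on $\vartheta=\mathcal T$, so $z\le4$ at every critical point.

**Lemma 6 (adding a direction is cheap).** Suppose $U_l\succeq D^{-2}$ for all $l$. Let $Z\succeq0$ have rank at most $r$ and trace at most $rD$. Then there is a chain $\mathbf U'$ with $U_L'=U_L+Z$ and $I(\mathbf U')\le I(\mathbf U)+\kappa$.

*Proof.* Put $k=\lceil\sqrt L\rceil$ and $g=D^{3/k}\le\kappa$. Set $U_l'=U_l+Z_l$, where $Z_l=g^{-(L-l)}\operatorname{Tr}_{>l}Z$ for $l\ge L-k$, and $Z_l=0$ otherwise. Each $Z_l$ has rank at most $rH^k\le\kappa$.

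Since $X_l'\succeq X_l$, the $l$-th trace term of $I$ increases by at most $\operatorname{Tr}(X_l')^{-1}Z_l$. For $l=L-k$ this is at most $r$. For larger $l$ it equals $g\operatorname{Tr}(U'_{l-1})^{-1}Z_{l-1}\le g\operatorname{rank}Z_{l-1}$. Each log-determinant changes by at most $rH^{k+1}\log(1+rD^3)$. Summing over $k+1$ layers proves the lemma. ∎

**Lemma 7.** If $\operatorname{rank}\psi\le r$, every critical point has $j\le\kappa$.

*Proof.* Let $\lambda\ge j/r$ be the top eigenvalue of $U^{1/2}F^+U^{1/2}$, with unit eigenvector $w$. We may assume $\lambda\ge1$. Put $Z=U^{1/2}ww^\top U^{1/2}$. Then $\lambda Z\preceq UF^+U$, so $\operatorname{Tr}Z\le\alpha s/\eta\le D$.

Take $\mathbf U'$ from Lemma 6. The geodesic from $\mathbf U$ to $\mathbf U'$ has initial velocity $\dot U=Z\log2$ in its last component. At a critical point, the derivative of $I$ along it equals $\operatorname{Tr}F\dot U$. Convexity and $d_k\ge-1$ give
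$$\kappa\ge I(\mathbf U')-I(\mathbf U)\ge\operatorname{Tr}F\dot U\ge(\lambda-1)\log2 .\qquad∎$$

We now prove Result 2. We have
$$j=\alpha\eta\operatorname{Tr}\rho\Gamma^2U\ge\alpha\eta\,b\,\lambda_{\min}(U)/z^2 .$$
Since $\mu\le\eta$, we also have $q'\ge\sigma^2+b-\mathcal T-\eta$. Fix $\delta>0$. Lemmas 5(c) and 7 show that
$$b\ge(\mathcal T-\sigma^2)_++\delta\quad\Longrightarrow\quad\alpha^2/D\le\kappa/\delta^2 .\tag{16}$$
If $\alpha\ge e^{C\sqrt L}\sqrt D$ with $C$ large, the right side fails for large $L$. Hence $b\le(\mathcal T-\sigma^2)_++o(1)$ at all critical points. Lemmas 5(b) and 7 give $\gamma=o(1)$. Equation (5) and Proposition 2 complete the proof. ∎

## F Derivation of Result 3

Let $\psi$ be supported on the path $\pi_*$.

**Lemma 8.** For fixed $L$ and $t$, the off-diagonal entries of every $U_l(t)$ tend to zero in probability as $N\to\infty$.

*Proof.* In this proof, constants may depend on $L,\alpha,t$.

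*Bounds on the weights.* Let $O_l\in\mathbb R^{N\times HN}$ place the $H$ blocks of $G_{l+1}$ side by side, and let $O_L=V$. The loss is invariant under $(G_l,O_l)\mapsto(G_lg,g^{-1}O_l)$. Hence the gradient terms cancel in the evolution of $Q_l=G_l^\top G_l-O_lO_l^\top$, and
$$dQ_l=\big(-2Q_l+O(N)\big)dt+d\mathcal M_l$$
for a matrix martingale $\mathcal M_l$. Similarly, the drift of $|G_0|^2$ is at most $2N+\beta|Y|^2/2$.

Stop the process when some weight matrix reaches operator norm $k\sqrt N$, for a large constant $k$. For a fixed unit vector $x$, the quadratic variation of $x^\top\mathcal M_lx$ is at most $Ck^2N$. A union bound over a net of $9^N$ vectors gives $\|Q_l\|\le CkN$ up to the stopping time, with probability tending to one. Likewise $|G_0|^2\le CkN$.

Now $\|O_l\|^2\le\|G_l\|^2+\|Q_l\|$ and $\|G_{l+1}\|^2\le H\|O_l\|^2$. So all squared norms are at most $C'kN$, which is less than $k^2N$ for large $k$. Let $\mathcal G$ be the event that the process is not stopped before $t$ and that $\|\Xi\|^2+|Y|^2\le CN$. Its probability tends to one.

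*Concentration.* The function $\mathcal L/N$ is a fixed polynomial in the weights and data divided by $\sqrt N$. Under the bounds above, the drift is therefore $C$-Lipschitz in Frobenius norm, jointly in weights and data. By Gronwall's inequality, $\mathbf U_t$ is $C/\sqrt N$-Lipschitz on $\mathcal G$ as a function of the Gaussian inputs. These are the initialization, the features, the label noise, and the Brownian path in Cameron–Martin norm.

Two distinct path prefixes differ at some layer, where at least one of them uses a head that $\pi_*$ does not use. Reverse the signs of that head's initial weights, of its Brownian motion, and of the features of all paths through it. This preserves the law, the labels and $\mathcal G$, and it reverses the corresponding entry of $U_l$.

The subsets of $\mathcal G$ on which this entry is above $\delta$ and below $-\delta$ thus have equal probability. Their distance is at least $c\delta\sqrt N$. Gaussian isoperimetry [22] forces both probabilities to zero. ∎

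By Proposition 2, it remains to study diagonal critical points with $\alpha\ge(1+\varepsilon)\alpha_*$. Write $u_*$ for the entry of $U$ at $\pi_*$, and $a_*=\eta u_*$. By Lemma 7,
$$j=\frac{\alpha s\,a_*}{(z+a_*)^2}\le\kappa,$$
and $\gamma=o(1)$ by Lemma 5(b). If $a_*\ge z$, then $a_*\ge\alpha/\kappa\to\infty$, so $b\to0$ and $\mathrm{err}\to0$. We show that $a_*<z$ is impossible.

**Step 1: the other paths exert little force.** If $a_*<z$, then $a_*\le\kappa/\alpha\to0$, so $b=s-o(1)$. Since $s>(\mathcal T-\sigma^2)_+$, implication (16) gives $\alpha^2/D\le\kappa$. Also $u_*=a_*/\eta\le\kappa$.

Apply (10) with $g=1_{\{u>y\}}$ and $y=\max(1,u_*)$. Any entry above $y$ has $j_k=0$ and $d_k<0$. So there is none, and $\|U\|\le\kappa$.

We have $q'\ge1-\mathcal T-o(1)$. Equation (11) and Lemma 5(a) then give $|\mu|\le\kappa/\alpha$. Consequently
$$z\to1,\qquad\operatorname{tr}U\to1-\mathcal T,\qquad|d_k|\le\kappa/D .$$

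View the diagonal entries of the $U_l$ as values $u_p$ on the $H$-ary tree of path prefixes. By (9), $J_p=u_p/u_{\mathrm{parent}(p)}-1$ is the sum of $J_\pi$ over the leaves below $p$. At depth $l$, therefore,
$$J_p=j\,1_{\{p\text{ is a prefix of }\pi_*\}}+O(\kappa H^{-l}).\tag{17}$$

**Step 2: the target's prefix is the largest at its depth.** Let $p_0$ be the prefix of $\pi_*$ of depth $l_0=\lceil L^{2/3}\rceil$, and let $p'$ be another node of that depth. Below their last common ancestor they lie in two sibling subtrees. Let $p\mapsto\tilde p$ be an isomorphism from the first onto the second, with $\tilde p_0=p'$.

Put $\chi_p=1_{\{u_p<u_{\tilde p}\}}$ on the first subtree, and $\chi=0$ at the common ancestor. Summation by parts over the first subtree gives
$$\sum_p(J_p-J_{\tilde p})(\chi_p-\chi_{\mathrm{parent}(p)})=\sum_{\text{leaves }\pi}(J_\pi-J_{\tilde\pi})\chi_\pi .$$
The right side is nonnegative, because $d$ is decreasing and the second subtree carries no signal. On the left, each term at which $\chi$ changes is strictly negative. Hence $\chi\equiv0$, and $u_{p_0}\ge u_{p'}$.

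**Step 3: the feedback inequality.** By (17), every leaf that is not below $p_0$ equals its ancestor of depth $l_0$ up to a factor $1+o(1)$. The leaves below $p_0$ contribute at most $\kappa H^{-l_0}=o(1)$ to $\operatorname{tr}U$. Step 2 therefore gives $u_{p_0}\ge1-\mathcal T-o(1)$.

Put $L'=L-l_0$. Equation (17) gives $u_*=(1+o(1))u_{p_0}(1+j)^{L'}$. Since $j=(1+o(1))\alpha\eta s\,u_*$,
$$(1-o(1))\frac{\alpha^2s(1-\mathcal T)}D\le\frac j{(1+j)^{L'}}\le\frac1{e(L'-1)} .$$
This says $\alpha\le(1+o(1))\alpha_*$, a contradiction. Result 3 follows. ∎

## G Derivation of Result 4

(i) Put $\hat v=\sigma^2+z\operatorname{Tr}\rho\Gamma$. The inequality $\log(1+x)\ge x/(1+x)$ in (4) gives
$$\mathcal E\ge\log(z/\mathcal T)+\hat v/z\ge\log(\hat v/\mathcal T)+1 .$$
Start from the chain $U_l=(\sigma^2-\mathcal T)1$, which has $I=O(1)$. Using Lemma 6, add $D/\sqrt\alpha$ times the projector onto the range of $\rho$. The new chain has $I\le\kappa$, $z\to\sigma^2$ and $\operatorname{Tr}\rho\Gamma\to0$. Hence its energy satisfies $\mathcal E\to\log(\sigma^2/\mathcal T)+1$.

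If $\alpha\ge e^{C\sqrt L}$ with $C$ large, comparison with this chain forces $\hat v\to\sigma^2$ at every global minimizer. Then $b\le\hat v-\sigma^2\to0$. Lemmas 5(b) and 7 give $\gamma\to0$, so $\mathrm{err}\to0$.

(ii) Given the training inputs, a kernel predictor lies in a label-independent function space of dimension at most $P$. The $DN$ entries of $\xi$ are orthonormal functions. The squared norms of their projections onto this space sum to at most $P$. Multiplied by $\sqrt s$, they are single-path targets whose average error is at least $s(1-P/(DN))=s(1-\alpha/D)$. ∎
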